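# The Worth of a Chain of Thought: Counting the Test Items Saved by the Latency-Response Theory Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Latency-Response Theory (LaRT) model evaluates a large language model (LLM) from both its accuracy and its chain-of-thought (CoT) lengths. We ask how many items must be added to a benchmark of $J$ items before Item Response Theory (IRT), which ignores the lengths, matches the mean squared error of LaRT. The lengths carry bounded Fisher information about ability, so one expects a bounded answer. We show that the answer can be unbounded, and we find its size. When discriminations are at most $a>1/\sqrt2$ and the added items are chosen optimally in advance, the worst case over all benchmarks is asymptotic to
$$\frac{4}{\kappa a}\,\frac{\rho^2}{1-\rho^2}\sqrt{\log J},$$
where $\rho$ is the ability-speed correlation and $\kappa\approx1.806$. The number stays unbounded when each method uses its own optimal item difficulties. When items are sampled from a fixed pool, it has two phase transitions and can be of order $J/\log J$, again with an exact constant. If the added items may depend on the earlier answers, a bounded number always suffices.

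## 1 Introduction

Every question put to a reasoning LLM costs computation, so evaluation methods are judged partly by how few questions they need. Xu et al. (2025) call this criterion *item efficiency*. Their LaRT model builds on the hierarchical response-time model of van der Linden (2007). It couples probit IRT with log-normal CoT lengths through a correlation $\rho$ between latent ability and latent speed. In their experiments, LaRT needs fewer items than IRT.

Existing theory describes this advantage at a fixed ability. Ranger (2013) proved that response times contribute a bounded amount to the test information of the hierarchical model. In the precision formula of Xu et al. (2025), the contribution is $\rho^2/(1-\rho^2)$, while that of the items grows linearly in $J$. Related work studies the gain by simulation (van der Linden et al., 2010) or enlarges the model to extract more from the times (Bolsinova and Tijmstra, 2018).

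These results suggest that all the CoT lengths together are worth a fixed number of items. A benchmark, however, serves a population of LLMs. The lengths are equally informative at every ability, whereas an item is informative only near its own difficulty. The number of items that the lengths replace is a *deficiency* in the sense of Hodges and Lehmann (1970). It is a second-order quantity, and asymptotic normality at a fixed ability does not determine it. To our knowledge, its growth has not been studied.

Two neighboring lines of work do not consider side information. Kipnis and Duchi (2022) study first-order efficiency and threshold design for one-bit measurements, which include probit items, and show that one round of adaptivity suffices. Braess and Dette (2007) show that Bayesian $D$-optimal designs can need arbitrarily many support points as the prior widens.

We obtain three main results. *First*, we find the worst-case number of optimally selected items that replace the lengths. It has order $\sqrt{\log J}$, and we give the exact constant and an algorithm attaining it. *Second*, we prove that optimizing the item difficulties cannot make the deficiency bounded. *Third*, for sampled items we identify three regimes, separated by the values $1/\sqrt2$ and $1$ of the smallest discrimination in the pool.

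Section 2 describes the comparisons and Section 3 formalizes them. Section 4 gives the selection algorithm, Section 5 states the theorems, and Section 6 discusses their scope. Proofs are in the appendices.

## 2 Motivating Question and Evaluation Criteria

An evaluator may have to do without CoT lengths, for example because a provider hides the reasoning trace. We consider four ways to recover the lost precision with more questions.

1. **Adaptive items.** The evaluator chooses extra items for each LLM after seeing its answers.
2. **Selected items.** The evaluator chooses one set of extra items in advance for all LLMs.
3. **Optimal benchmarks.** The evaluator chooses all difficulties afresh, and LaRT is given the same freedom.
4. **Sampled items.** The evaluator draws more items from the pool that produced the benchmark.

## 3 The LaRT Model and Its Item Equivalents

### 3.1 Notation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put
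$$\iota(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)},\qquad \kappa=\int_{\mathbb R}\iota(x)\,dx\approx1.806,\qquad s=\frac{\rho^2}{1-\rho^2},\qquad \Lambda=\log J.$$
We write $f_J\sim g_J$ if $f_J/g_J\to1$. The trigamma function is $\psi_1=(\log\Gamma)''$.

### 3.2 The Framework

A *benchmark* $B$ is a finite list of items, whose parameters may repeat. The latent traits $(\theta,\tau)$ of an LLM are standard bivariate normal with correlation $\rho$. Given the traits, the observations are independent, with
$$R_j\sim\operatorname{Bernoulli}\bigl(\Phi(a_j\theta+b_j)\bigr),\qquad \log T_j\sim\mathcal N(\omega_j-\varphi_j\tau,\lambda_j).$$
Item $j$ has difficulty $d_j=-b_j/a_j$ and Fisher information $I_j(t)=a_j^2\iota(a_jt+b_j)$. We write $I_B=\sum_{j\in B}I_j$.

Throughout, the population parameters are known and $0<|\rho|<1$. Every item satisfies $0<a_j\le a$ and $\varphi_j^2/\lambda_j\ge c_0$, for fixed $a,c_0>0$. A negative discrimination can be made positive by exchanging the two response labels. The smallest mean squared errors under IRT and LaRT are
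$$M(B)=E\operatorname{Var}(\theta\mid R),\qquad L(B)=E\operatorname{Var}(\theta\mid R,T).$$

**Definition 1.**

1. $W(B)$ is the smallest size of a list of items $A$ with $M(B\cup A)\le L(B)$, and $W_J=\sup_{|B|=J}W(B)$.
2. Let $M^*(J)$ and $L^*(J)$ be the infima of $M$ and $L$ over benchmarks of $J$ items, all of discrimination $a$. Then $D_J^*=\min\{k\ge0:M^*(J+k)\le L^*(J)\}$.
3. Let the pairs $(a_j,b_j)$ be drawn independently from a distribution $G$, and let $M_J$ and $L_J$ be the expected errors with $J$ items. Then $D_J(G)$ is the solution $D$ of $M_{J+D}=L_J$, where $M_J$ is interpolated linearly between integers.

## 4 Item Selection Algorithm

Let $\mu$ and $v$ be the mean and variance of $\theta$ given $R$. We begin with the adaptive case, which supplies one ingredient of the algorithm.

**Proposition 1.** *There is an integer $n_0=n_0(a,\rho)$ such that, for every benchmark $B$, adding $n_0$ items of discrimination $a$ and difficulty $\mu$ brings the IRT error below $L(B)$.*

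When the items are fixed in advance, $\mu$ is unknown and a range of abilities must be covered. The algorithm covers it with a sparse lattice and reinforces the two ends, where the posterior variance may not be small.

**Algorithm 1** (Replacing CoT lengths by items of discrimination $a$).

*Input:* a benchmark $B$ of $J$ items and a tolerance $\varepsilon>0$.

1. Compute $Q(B)=Ev^2$ and $x_B=\sqrt{2\log(\Lambda/Q(B))}$.
2. Set $\Delta=a\kappa/((1+\varepsilon)s)$. Choose $K$ such that $a\Delta^{-1}\int_{-aK}^{aK}\iota\ge(1+\varepsilon/2)s$.
3. Draw $U$ uniformly from $[0,1]$. Add one item at each difficulty in $\Delta(U+\mathbb Z)\cap[-x_B-K,\,x_B+K]$.
4. Add $n_0$ items at each integer difficulty $d$ with $x_B-5\sqrt{\log\Lambda}-1\le|d|\le x_B+1$.

## 5 Theoretical Results

### 5.1 Selected Items

**Theorem 1.** *Fix $a>0$ and $\varepsilon>0$. Uniformly over benchmarks of $J$ items, Algorithm 1 adds at most $(1+\varepsilon+o(1))\,4s\sqrt{\log J}/(\kappa a)$ items. For large $J$, the resulting IRT error, averaged over $U$, is below $L(B)$. If $a^2>1/2$, the constant is optimal:*
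$$W_J\sim\frac{4s}{\kappa a}\sqrt{\log J}.$$

The constant has a simple interpretation. The lengths supply $s$ units of information at every ability, and one item supplies $\kappa a$ units integrated over all abilities. The gain to be matched can be as small as about $J^{-2}$, which is roughly the population mass outside $[-2\sqrt{\log J},2\sqrt{\log J}]$. Covering this interval takes $4s\sqrt{\log J}/(\kappa a)$ items.

The lower bound uses a benchmark whose information has tails proportional to $\sqrt{\phi}$. Almost every part of the interval then contributes equally to the gain. The proof is in Appendix B.

### 5.2 Optimal Benchmarks

An unbounded deficiency might be taken as a symptom of poor test design. The next theorem rules out that explanation.

**Theorem 2.** *If $a^2>1/2$, there is $c>0$ such that, for large $J$,*
$$c\log\log J\le D_J^*\le(1+o(1))\frac{4s}{\kappa a}\sqrt{\log J}.$$

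The proof, in Appendix C, shows that a nearly optimal IRT benchmark must use at least a constant times $\log\log J$ well-separated difficulties. The same CoT lengths can stand in for one item at each of a fixed fraction of these difficulties. We do not determine the exact order of $D_J^*$.

### 5.3 Sampled Items

Let $G$ have compact support in $(0,\infty)\times\mathbb R$, and let $a_*$ be the smallest discrimination in the support. Put
$$\gamma=a_*^{-2},\qquad I(t)=\int a'^2\iota(a't+b')\,dG(a',b').$$

**Theorem 3.** *As $J\to\infty$, the following hold.*

1. *If $a_*^2<1/2$, then $D_J(G)\to s\,E[I(\theta)^{-2}]\big/E[I(\theta)^{-1}]<\infty$.*
2. *If $1/2\le a_*^2\le1$, then $D_J(G)=J^{2-\gamma+o(1)}$.*
3. *If $a_*^2>1$, then*
$$D_J(G)\sim s\,C(\gamma)\frac{J}{\log J},\qquad C(\gamma)=\frac{\gamma\sin\pi\gamma}{2\pi\Gamma(\gamma)}\sum_{k=0}^\infty\frac{\Gamma(k+\gamma)}{k!}\,\psi_1(k+\gamma)^2.$$

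In the third case the constant does not depend on the difficulties. For example, $a_*=\sqrt2$ gives $C(1/2)\approx1.99$.

The proof, in Appendix D, also identifies the source of the gain. When $a_*^2>1/2$, it comes almost entirely from LLMs that answer all but boundedly many items correctly, or all but boundedly many incorrectly. Another sampled item says almost nothing about such an LLM, while its lengths remain informative.

## 6 Discussion

The information in CoT lengths is bounded, but the cost of replacing it depends on how the new items are obtained. That cost is bounded with one round of adaptivity. It has worst-case order $\sqrt{\log J}$ with advance selection, and order $J/\log J$ with sampling from a highly discriminating pool. The same statements hold for human response times under this model.

The results are asymptotic. They concern squared error averaged over the population, and they rely on the Gaussian prior and the probit link. They do not show that real CoT lengths follow LaRT at extreme abilities. Hamada et al. (2026) find that transcripts remain informative after a benchmark saturates, although simple features such as length did not significantly beat their baseline.

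Three questions remain open here: the exact order in Theorem 2, the order of $W_J$ when $a^2\le1/2$, and the deficiency when LaRT also uses the lengths to select its items.

---

Appendix A collects auxiliary lemmas and proves Proposition 1. Appendices B, C and D prove Theorems 1, 2 and 3. Constants $c,C>0$ may change from line to line and may depend on fixed quantities such as $a,\rho,c_0,\varepsilon$ and $G$. They never depend on $J$, the benchmark or the responses. In estimates involving $\Lambda$, the integer $J$ is large and benchmarks have at most $2J$ items. We write $E_t$ for expectation given $\theta=t$.

## A Auxiliary Lemmas

### A.1 The IRT Posterior

Let $r=\phi/\Phi$ and $\eta=-(\log\Phi)''=r\,(x+r)\in(0,1)$. Put $\eta_*(x)=\min\{\eta(x),\eta(-x)\}$. The Mills ratio expansion gives $\eta\sim\iota\sim x\phi(x)$ as $x\to\infty$. It gives $x+r\sim|x|^{-1}$ and $1-\eta\sim x^{-2}$ as $x\to-\infty$. These expansions and a direct calculation yield
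$$\eta_*\ge c\,\iota,\qquad \lim_{|x|\to\infty}\frac{\eta_*(x)}{\iota(x)}=1,\qquad \Phi(x)\eta(x)+\Phi(-x)\eta(-x)=\iota(x).\tag{S.1}$$
Since $(\log\eta)'=(1-\eta)/(x+r)-(x+r)$, we have $|(\log\eta)'|\le C(1+\max\{x,0\})$. Similarly, $|(\log\iota)'|\le C(1+|x|)$.

The posterior density of $\theta$ given $R$ is $\pi\propto e^{-V}$, where
$$V(t)=\frac{t^2}{2}-\sum_{j\in B}\log\Phi\bigl((2R_j-1)(a_jt+b_j)\bigr).$$
For every response pattern,
$$V''\ge1+cI_B,\qquad |(\log V'')'|+|(\log(1+I_B))'|\le C\sqrt\Lambda.\tag{S.2}$$
The first bound follows from (S.1). For the second, the terms $\eta(x)$ with $x\ge2\sqrt\Lambda$ and $\iota(x)$ with $|x|\ge2\sqrt\Lambda$ contribute $O(J\Lambda e^{-2\Lambda})$ to the derivatives. Every other term has logarithmic derivative $O(\sqrt\Lambda)$.

Every log-concave density with mean $\mu$ and variance $v$ satisfies (Lovász and Vempala, 2007, Section 5)
$$\sup\pi\le v^{-1/2},\qquad \pi(\mu)\ge\tfrac18v^{-1/2},\qquad P(|\theta-\mu|>x\sqrt v)\le e^{1-x}.\tag{S.3}$$
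Its $k$th absolute central moment is therefore at most $C_kv^{k/2}$, and its mode $m$ satisfies $|m-\mu|\le8\sqrt v$. The inequality of Brascamp and Lieb (1976) gives $v\le E[1/V''(\theta)\mid R]\le1$. Jensen's inequality gives $Ee^{z\mu}\le e^{z^2/2}$, so $P(|\mu|>x)\le2e^{-x^2/2}$.

We also have the implication
$$V''(m)\ge c\Lambda\quad\Longrightarrow\quad v\le C/V''(m).\tag{S.4}$$
To see this, put $h=V''(m)^{-1/2}$. By (S.2), $V''\ge c'h^{-2}$ on $[m-h,m+h]$. Convexity gives $V(t)-V(m)\ge c'|t-m|/(2h)$ outside that interval. Hence $\sqrt v\le1/\pi(m)\le Ch$.

We use a standard *convexity argument* (cf. Hjort and Pollard, 1993). Suppose convex functions $F_n$ converge pointwise to a finite $F$ with $\int e^{-F}<\infty$. The convergence is then locally uniform, and eventually $F_n(y)\ge c|y|-C$. So all moments of the densities proportional to $e^{-F_n}$ converge. If $F'(-\infty)=-\infty$, then $c$ can be arbitrarily large for $y<0$, which permits integrands of exponential growth on that side. For random functions we apply this to almost sure representations along subsequences.

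**Lemma 1.** *Take benchmarks $B_J$ and points $t_J$ such that $H=1+I_{B_J}(t_J)$ satisfies $H/(\Lambda+t_J^2)\to\infty$. Given $\theta=t_J$, we have $Hv\to1$ and $\mu-t_J\to0$ in probability.*

*Proof.* By (S.1), $V''(t_J)$ has mean $H$ and variance at most $a^2H$. Also, $V'(t_J)$ has mean $t_J$ and variance $H-1$. With (S.2), this gives
$$V(t_J+y/\sqrt H)-V(t_J)=Z_Jy+y^2/2+o_P(1),\qquad Z_J=O_P(1).$$
The convexity argument completes the proof. ∎

The next lemma is Le Cam's two-point bound.

**Lemma 2.** *Suppose that on an interval of length $\ell$, the prior density is at least $p$ and the Fisher information is at most $h^{-2}$, where $h\le\ell$. Then every estimator satisfies $E|\hat\theta-\theta|^k\ge c_k\,p\,\ell\,h^k$. In particular,*
$$Q(B)\ge c\,\phi(t)\,\Lambda^{-1/2}\bigl(\Lambda+I_B(t)\bigr)^{-2}\qquad\text{for }|t|\le3\sqrt\Lambda.\tag{S.5}$$

*Proof.* Take $t$ in the left half of the interval. The total variation distance between the laws at $t$ and $t+h/2$ is at most half the integral of the square root of the information, hence at most $1/4$. The two probabilities of an error of at least $h/4$ therefore sum to at least $3/4$. Integrating over $t$ proves the first claim.

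For (S.5), take $k=4$, $\ell=\Lambda^{-1/2}$ and $h=c(\Lambda+I_B(t))^{-1/2}$. Then use (S.2) and $E(\theta-\mu)^4\le CQ(B)$. ∎

Taking $t=0$ shows that $Q(B)\ge c\Lambda^{-1/2}J^{-2}$ for every benchmark.

### A.2 Gains from Lengths and from Items

Condition on $R$. Let $g_T$ be the expected reduction in posterior variance from observing the lengths. Let $g(A)$ be the reduction from observing the answers to further items $A$. Then
$$M(B)-L(B)=Eg_T,\qquad M(B)-M(B\cup A)=Eg(A).$$

**Lemma 3.** *There is $s_B\in[s-C/|B|,\,s]$ such that*
$$g_T=s_Bv^2+O(v^3),\qquad g_T\ge\frac{s_Bv^2}{1+s},\qquad v-g_T\ge\frac v{1+s}.$$

*Proof.* Put $S=\sum_j\varphi_j^2/\lambda_j$. The statistic $S^{-1}\sum_j\varphi_j(\omega_j-\log T_j)/\lambda_j$ is sufficient for $\tau$ in the model for the lengths. Given $\theta$, it is independent of $R$ and has law $\mathcal N(\rho\theta,\,1-\rho^2+1/S)$. The lengths are thus equivalent to observing $\sqrt{s_B}\,\theta+\mathcal N(0,1)$, with $s_B=\rho^2/(1-\rho^2+1/S)$.

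Let $e(z)$ be the minimum mean squared error for the prior $\pi$ and the observation $\sqrt z\,\theta+\mathcal N(0,1)$. Let $m_k$ be the resulting posterior central moments. For a prior with all moments finite, Guo et al. (2011) prove that $e$ is smooth on $[0,\infty)$, with
$$e'=-E\,m_2^2,\qquad e''=E[2m_2^3-m_3^2].$$
Thus $e'(0)=-v^2$. Jensen's inequality and (S.3) give $|e''|\le Cv^3$, which proves the first claim.

The best linear estimator gives $e(z)\le v/(1+zv)$, which proves the second. The Brascamp–Lieb inequality gives $m_2\le1/(1+z)$, so $e'\ge-e/(1+z)$. Integrating proves the third. ∎

For the items we use the Stein kernel of the posterior (see Fathi, 2019; Saumard, 2019),
$$u(t)=\frac1{\pi(t)}\int_t^\infty(y-\mu)\pi(y)\,dy.$$

**Lemma 4.** *The following hold, with all expectations conditional on $R$.*

1. *$Eu^k\le C_kv^k$.*
2. *$g(A)\le E[u^2I_A]$.*
3. *If $f>0$ and $\log f$ is Lipschitz, then $E\bigl[u^2f\{V''-(f'/f)^2/4\}\bigr]\le E[uf]$. In particular, $E[u^2V'']\le v$.*
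4. *If $|A|\le n$ and $|a_j\mu+b_j|\le n$ for all $j\in A$, then $g(A)=v^2\bigl(I_A(\mu)+O_n(\sqrt v)\bigr)$.*

*Proof.* (1) The hazard rate of a log-concave density is nondecreasing. By (S.3), it is at least $1/(8\sqrt v)$ on $[\mu,\infty)$. Hence $0<u(t)\le8\sqrt v\,(|t-\mu|+8\sqrt v)$ there, and by reflection everywhere. Now apply (S.3).

(2) Let $P_y(\theta)$ be the probability of the answer pattern $y$ on $A$. Then
$$g(A)=\sum_y\frac{\operatorname{Cov}(\theta,P_y)^2}{EP_y}.\tag{S.6}$$
Integration by parts gives $\operatorname{Cov}(\theta,P_y)=E[uP_y']$. By Cauchy–Schwarz, its square is at most $E[u^2P_y'^2/P_y]\,EP_y$. Sum over $y$.

(3) Differentiating $u'-uV'=\mu-t$ gives $(u'\pi)'=(uV''-1)\pi$. Multiply by $uf$ and integrate by parts. The boundary terms vanish because $\pi$ has Gaussian tails. Completing the square gives
$$E[uf(uV''-1)]=-E[fu'^2+uu'f']\le E[u^2f'^2/(4f)].$$
The special case takes $f=1$ and uses $Eu=v$.

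(4) Each $P_y$ has first and second derivatives bounded by $C_n$, and both $P_y(\mu)$ and $EP_y$ are at least $c_n$. Taylor's formula gives $\operatorname{Cov}(\theta,P_y)=vP_y'(\mu)+O_n(v^{3/2})$ and $EP_y=P_y(\mu)+O_n(v)$. Substitute these into (S.6). ∎

The following lemma implies Proposition 1.

**Lemma 5.** *There is $n_0=n_0(a,\rho)$ such that a list $A$ of $n_0$ items with discrimination $a$ and common difficulty $d\in[\mu-1,\mu+1]$ satisfies $g(A)\ge g_T+cv^2$.*

*Proof.* Choose $n_1$ with $n_1a^2\min_{|x|\le a}\iota(x)\ge s+2$. By Lemmas 3 and 4(4), there is $v_0>0$ such that $n_1$ items give $g(A)\ge g_T+v^2$ whenever $v\le v_0$. More items can only increase $g(A)$.

Now let $v>v_0$. With $n$ items, estimate $\theta$ by inverting the success frequency and clipping to $[\mu-K,\mu+K]$. The mean squared error is at most $C_K/n+C/K^2$. Taking first $K$ and then $n$ large makes this less than $v_0/(2+2s)$. The lengths leave an error of at least $v/(1+s)$, so $g(A)-g_T\ge v/(2+2s)\ge cv^2$. ∎

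## B Proof of Theorem 1

### B.1 Upper Bound

Write $Q=Q(B)$. Since $Q\ge c\Lambda^{-1/2}J^{-2}$, we have $x_B\le(2+o(1))\sqrt\Lambda$. Step 3 of Algorithm 1 adds at most $2(x_B+K)/\Delta+1$ items, and Step 4 adds $O(\sqrt{\log\Lambda})$. This gives the stated count.

Let $A$ be the list of added items. We compare the gains in three cases.

*Case 1: $|\mu|\le x_B-5\sqrt{\log\Lambda}$.* The mode satisfies $|m|\le x_B-4\sqrt{\log\Lambda}$, so
$$\phi(m)\ge c\,e^{-x_B^2/2}\Lambda^8=cQ\Lambda^7.$$
By (S.5), $I_B(m)\ge\Lambda^3$. By (S.4), $v\le C\Lambda^{-3}$.

Keep only the lattice items with difficulty within $K$ of $\mu$. Their number is bounded. Their information at $\mu$, averaged over $U$, is $a\Delta^{-1}\int_{-aK}^{aK}\iota\ge(1+\varepsilon/2)s$. Lemmas 3 and 4(4) give $E_Ug(A)\ge g_T+\varepsilon sv^2/4$.

*Case 2: $x_B-5\sqrt{\log\Lambda}<|\mu|\le x_B$.* Step 4 and Lemma 5 give $g(A)\ge g_T+cv^2$.

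*Case 3: $|\mu|>x_B$.* This event has probability at most $2Q/\Lambda$, and $g(A)-g_T\ge-1$ on it.

Combining the cases,
$$L(B)-E_UM(B\cup A)\ge c\,(Q-2Q/\Lambda)-2Q/\Lambda>0.$$
In particular, some value of $U$ gives $M(B\cup A)<L(B)$. Letting $\varepsilon\to0$ proves the upper bound on $W_J$.

### B.2 Lower Bound

**The benchmark.** Put $\beta=1-1/(2a^2)\in(0,1)$ and $\nu(x)=(1+|x|)^{-1}e^{-x^2/(4\beta)}$. We have
$$\frac{a^2(t-x)^2}2+\frac{x^2}{4\beta}=\frac{t^2}4+\frac{a^2(x-\beta t)^2}{2\beta}.$$
Substitute $x=\beta t+z$ and use $\iota(y)\sim|y|\phi(y)$. Dominated convergence gives a constant $c_*>0$ such that
$$\int a^2\iota(a(t-x))\,\nu(x)\,dx\sim c_*e^{-t^2/4}\qquad(|t|\to\infty).\tag{S.7}$$
By (S.1), the same holds with $\eta_*$ in place of $\iota$.

Let $n=J/\Lambda$, and give all items discrimination $a$. At each difficulty $d\in\Lambda^{-1}\mathbb Z\cap[-4\sqrt\Lambda,4\sqrt\Lambda]$, place $\lceil n\nu(d)/\Lambda+\Lambda\rceil$ items. This uses $o(J)$ items. Give the remaining items difficulty $0$, and define
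$$H(t)=\max\{c_*ne^{-t^2/4},\ \Lambda^{3/2}\},\qquad w=\frac1{\sqrt{2\pi}\,c_*^2n^2}.$$
Then $\phi/H^2\le w$, with equality where the first term attains the maximum.

We claim that, uniformly over response patterns,
$$V''(t)\ge(1-o(1))H(t)\qquad\text{for }|t|\le3\sqrt\Lambda,\tag{S.8}$$
and that
$$I_B(x\sqrt\Lambda)\sim H(x\sqrt\Lambda)=c_*nJ^{-x^2/4}\qquad\text{for fixed }0<|x|<2.\tag{S.9}$$

To verify these claims, consider the three kinds of items for $|t|\le3\sqrt\Lambda$.

- The multiplicities $n\nu(d)/\Lambda$ give $n$ times a Riemann sum for (S.7). The integrand has logarithmic derivative $O(\sqrt\Lambda)$, the mesh is $1/\Lambda$, and the center $\beta t$ is at least $\sqrt\Lambda$ from the ends of the grid. The relative error is therefore $o(1)$.
- The other grid items contribute between $c\Lambda^2$ and $C\Lambda^2$ to $I_B$.
- The items at difficulty $0$ give $V''\ge c_*n$ on an interval that expands to $\mathbb R$, which covers the range where (S.7) does not yet apply. They contribute $J^{1-a^2x^2/2+o(1)}$ to (S.9), which is negligible because $a^2>1/2$.

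This proves (S.8) and (S.9).

**The gain from the lengths.** We have
$$Eg_T=\sqrt\Lambda\int\phi(x\sqrt\Lambda)\,E_{x\sqrt\Lambda}[g_T]\,dx.$$
For fixed $0<|x|<2$, Lemmas 1 and 3 and (S.9) show that $H(x\sqrt\Lambda)^2g_T\to s$ in probability. Fatou's lemma gives
$$M(B)-L(B)\ge(4s-o(1))\,w\sqrt\Lambda.\tag{S.10}$$

**The gain from arbitrary added items.** Let $\tilde\iota=\iota+(\varepsilon\kappa/\pi)\operatorname{sech}$. Then $\int\tilde\iota=(1+\varepsilon)\kappa$, and $\log\tilde\iota$ is Lipschitz. For any item $(a',b')$ with $a'\le a$, put
$$k(t)=a'^2\tilde\iota(a't+b'),\qquad f=k/H,\qquad X=E[u(\theta)^2k(\theta)].$$

We have $(f'/f)^2\le C\Lambda=o(H)$. By (S.8),
$$f\{V''-(f'/f)^2/4\}\ge(1-o(1))\,k-C\,\mathbf 1\{|t|>3\sqrt\Lambda\}.$$
Lemma 4(1) and Cauchy–Schwarz give $E[u^2;|\theta|>3\sqrt\Lambda]\le CJ^{-9/4}=o(w)$. Averaging Lemma 4(3) over $R$ therefore yields
$$(1-o(1))X\le E[uk/H]+o(w)\le\sqrt{X\,E[k/H^2]}+o(w).$$
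Since $E[k/H^2]\le w\int k\le(1+\varepsilon)a\kappa w$, we obtain $X\le(1+\varepsilon+o(1))a\kappa w$, uniformly over the item.

By Lemma 4(2), every list $A$ now satisfies
$$M(B)-M(B\cup A)\le|A|\,(1+\varepsilon+o(1))\,a\kappa w.$$
Comparing with (S.10) and letting $\varepsilon\to0$ completes the proof. ∎

## C Proof of Theorem 2

The upper bound follows from Theorem 1, because Algorithm 1 adds only items of discrimination $a$.

For the lower bound, let $k=\lfloor c_1\log\Lambda\rfloor$, where $c_1>0$ will be chosen small. Take a benchmark $B$ of $J+k$ items of discrimination $a$ with $M(B)\le M^*(J+k)+J^{-3}$. We will remove $k$ items and obtain a LaRT error below $M^*(J+k)$.

**Step 1: Some item contributes little.** Equally spaced difficulties in $[-3\sqrt\Lambda,3\sqrt\Lambda]$ give $V''\ge cJ/\sqrt\Lambda$ on that interval. The Brascamp–Lieb inequality and near-optimality therefore give $M(B)\le C\sqrt\Lambda/J$. We claim that some item $j$ satisfies
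$$M(B\setminus j)-M(B)\le C\Lambda^{3/2}J^{-2}.\tag{S.11}$$

Suppose first that some $|d_j|\ge(3+3/a)\sqrt\Lambda$. Apply Lemma 4(2) and split the expectation at $|\theta|=3\sqrt\Lambda$. This bounds the left side of (S.11) by $CJ^{-9/4}$.

Otherwise, some interval of length $\Lambda^{-1/2}$ contains the difficulties of at least $cJ/\Lambda$ items. Let $j$ be one of them. Where $a|t-d_j|\le2\sqrt\Lambda$, each of the others has information at least $cI_j(t)$. Elsewhere $I_j(t)\le1/J$. Thus
$$I_j\le C(\Lambda/J)(1+I_{B\setminus j}).$$
By (S.2) and Lemma 4(2)–(3), the left side of (S.11) is at most $C(\Lambda/J)M(B\setminus j)$. Rearranging proves the claim.

**Step 2: The benchmark uses many separated difficulties.** By (S.11) and near-optimality, adding any item of discrimination $a$ to $B\setminus j$ gains at most $C\Lambda^{3/2}J^{-2}$.

Let that item have difficulty $d$ and response curve $p$, and consider the posterior from $B\setminus j$. If $|\mu-d|\le1$, then for a large constant $K$,
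$$\operatorname{Cov}(\theta,p)=E[(\theta-\mu)(p(\theta)-p(\mu))]\ge cE[(\theta-\mu)^2;|\theta-\mu|\le K]\ge cv.$$
By (S.6), the conditional gain is at least $cv^2$. Hence $E[v^2;|\mu-d|\le1]\le C\Lambda^{3/2}J^{-2}$.

Sum over the integers $|d|\le3\sqrt\Lambda$ and use the tail bound for $\mu$. This gives $Q(B\setminus j)\le C\Lambda^2J^{-2}$. Now (S.5) yields
$$I_B(t)\ge cJ\Lambda^{-5/4}e^{-t^2/4}\qquad\text{for }0\le t\le\sqrt\Lambda.$$

Fix $\alpha\in(0,1)$ with $a^2\alpha^2>1/2$, and let $\log\Lambda\le t\le\sqrt\Lambda$. If no difficulty lay in $[(1-\alpha)t,(1+\alpha)t]$, we would have $I_B(t)\le CJt\,e^{-a^2\alpha^2t^2/2}$, which contradicts the last display.

Let $t$ run through a geometric sequence with a large ratio. We find a list $A\subset B$ of at least $c_2\log\Lambda$ items whose difficulties differ pairwise by at least $1$. The constant $c_2$ does not depend on $c_1$.

**Step 3: The lengths replace a fixed fraction of these items.** Choose $n=\lfloor c_2/c_1\rfloor$ disjoint lists $A_1,\dots,A_n\subset A$, each of size $k$. Put $B_l=B\setminus A_l$ and $B_0=B\setminus A$. Subscripts on posterior quantities indicate the benchmark, and $R^{(0)}$ denotes the answers to $B_0$.

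Lemma 4(1), Jensen's inequality and (S.3) give
$$E[u_l^4\mid R^{(0)}]\le CE[v_l^4\mid R^{(0)}]\le CE[(\theta-\mu_0)^8\mid R^{(0)}]\le Cv_0^4.$$
Also, (S.3) gives $E[I_j(\theta)^2\mid R^{(0)}]\le Ce^{-c|\mu_0-d_j|}$. By Lemma 4(2), Cauchy–Schwarz and the separation of the difficulties,
$$\sum_{l=1}^n\bigl(M(B_l)-M(B)\bigr)\le C\,E\Bigl[v_0^2\sum_{j\in A}e^{-c|\mu_0-d_j|}\Bigr]\le CQ(B_0).$$
So some $l$ satisfies $M(B_l)-M(B)\le CQ(B_0)/n$.

Separation also gives $\sup I_A\le C$. The set where $\pi_0\ge1/(8\sqrt{v_0})$ is an interval. By Chebyshev's inequality it has posterior probability at least $1/4$, so by (S.3) its length is at least $\sqrt{v_0}/4$. Lemma 2, applied with prior $\pi_0$, gives $E[v_l\mid R^{(0)}]\ge cv_0$. Hence $Q(B_l)\ge cQ(B_0)$, and Lemma 3 yields
$$L(B_l)\le M(B)-(c-C/n)\,Q(B_0).$$

Choose $c_1$ so small that $C/n\le c/2$. Since $Q(B_0)\ge c\Lambda^{-1/2}J^{-2}$, the improvement exceeds $J^{-3}$. Thus $L^*(J)\le L(B_l)<M^*(J+k)$. As $M^*$ is nonincreasing, $D_J^*>k$. ∎

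## D Proof of Theorem 3

Expectations now include the random benchmark. Let $\bar g$ be the conditional gain from one fresh item, averaged over $G$. Put
$$Q_J=Ev^2,\qquad \delta_J=M_J-M_{J+1}=E\bar g.$$
We find the asymptotics of $Q_J$ and $\delta_J$ and then compare them.

### D.1 Tails of the Item Pool

Let $q(t)=\int\Phi(-a't-b')\,dG$ be the probability of a wrong answer at ability $t$. The parameters of a wrongly answered item have law $dG_t=\Phi(-a't-b')\,dG/q(t)$.

Since $G$ has compact support, $a'\to a_*$ in $G_t$-probability as $t\to\infty$. The Mills ratio expansion then gives
$$(\log q)'(t)\sim-t/\gamma,\qquad I(t)\sim(t/\gamma)^2q(t).\tag{S.12}$$

Define $t_J$ by $Jq(t_J)=1$, and put $h=\sqrt{\gamma/(2\Lambda)}$. Then $t_J\sim\sqrt{2\gamma\Lambda}$ and $ht_J\to\gamma$. Locally uniformly in $x$,
$$Jq(t_J+hx)\to e^{-x},\qquad \frac{\phi(t_J+hx)}{\phi(t_J)}\to e^{-\gamma x}.\tag{S.13}$$

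Exchanging right and wrong answers gives a point $t_J^-<0$ with the mirrored properties. Put $P_J=h\{\phi(t_J)+\phi(t_J^-)\}$, so that $P_J=J^{-\gamma+o(1)}$. If $J'\sim J$, then (S.12) gives $t_{J'}-t_J=o(h)$, and likewise for $t_J^-$. Hence $P_{J'}\sim P_J$.

### D.2 Uniform Bounds

**Lemma 6.** *We always have $v\le C/\Lambda$. For every $p\ge1$ and every $t$,*
$$E_tv^p\le C_p\bigl(\Lambda+JI(t)\bigr)^{-p}.\tag{S.14}$$
*Moreover, $J\bar g\le Cv$ for all benchmarks outside a set of probability at most $J^{-3}$.*

*Proof.* If $|m|\le c\sqrt\Lambda$ with $c$ small, then $I_B(m)\ge\sqrt J$. If $m>c\sqrt\Lambda$, then $V'(m)=0$ gives
$$m\le\sum_ja_jr(a_jm+b_j)\le CI_B(m)/m.$$
Negative $m$ is treated in the same way. Thus $I_B(m)\ge c\Lambda$ always, and (S.4) gives $v\le C/I_B(m)\le C/\Lambda$.

Next fix $B$ and $t$ with $I_B(t)\ge C'\Lambda$, where $C'$ is large. This forces $|t|\le C\sqrt\Lambda$. If $|m-t|\le\Lambda^{-1/2}$, then $v\le C/I_B(t)$ by (S.2). Otherwise, (S.2) gives $|V'(t)|\ge cI_B(t)/\sqrt\Lambda$.

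Given $\theta=t$, the variable $V'(t)-t$ is a sum of independent centered terms. They are bounded by $C\sqrt\Lambda$ and have total variance $I_B(t)$. By Bernstein's inequality, the second alternative has probability at most $2e^{-cI_B(t)/\Lambda}$. Together with $v\le C/\Lambda$, this shows for every $B$ and $t$ that
$$E_t[v^p\mid B]\le C_p(\Lambda+I_B(t))^{-p}.$$
The Chernoff bound $P(I_B(t)\le JI(t)/2)\le e^{-cJI(t)}$ now gives (S.14).

Finally, apply this Chernoff bound on a grid of mesh $\Lambda^{-1/2}$ in $[-C\sqrt\Lambda,C\sqrt\Lambda]$, outside which $JI\le1$. The derivative bound in (S.2) also holds for $1+JI$, by averaging. Thus, with probability at least $1-J^{-3}$, we have $JI\le C(\Lambda+I_B)$ everywhere. On that event, Lemma 4 gives
$$J\bar g\le E[u^2JI\mid R]\le C(\Lambda v^2+v)\le Cv.\qquad∎$$

The exceptional benchmarks contribute at most $J^{-3}$ to $\delta_J$. This is negligible in every estimate below, and we discard it.

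### D.3 Fixed Abilities

Given $\theta=t$, the law of large numbers and Lemmas 1 and 4(4) show that
$$Jv\to I(t)^{-1},\qquad J^2\bar g\to I(t)^{-1}$$
in probability. By Fatou's lemma, $M_J\ge c/J$, $Q_J\ge c/J^2$ and $\delta_J\ge c/J^2$.

By (S.12), $E[I(\theta)^{-p}]<\infty$ whenever $0<p<\gamma$. Lemma 6 supplies uniform integrability and domination, so
$$J^2Q_J\to E[I(\theta)^{-2}]\quad(\gamma>2),\qquad J^2\delta_J\to E[I(\theta)^{-1}]\quad(\gamma>1).\tag{S.15}$$

At the critical values we use $(\Lambda+JI)^{-p}\le(JI)^{-p+\varepsilon}$. This gives $Q_J=J^{-2+o(1)}$ when $\gamma=2$. It gives $\delta_J=J^{-2+o(1)}$ and $M_J=J^{-1+o(1)}$ when $\gamma=1$.

### D.4 Abilities near Saturation

**Lemma 7.** *As $J\to\infty$,*
$$Q_J\sim h^4P_J\sum_{k\ge0}\frac{\Gamma(k+\gamma)}{k!}\psi_1(k+\gamma)^2\quad(\gamma<2),\qquad J\delta_J\sim h^2P_J\,\frac{\pi\Gamma(\gamma)}{\sin\pi\gamma}\quad(\gamma<1).$$

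*Proof.* We treat positive abilities, since negative ones are handled in the same way.

*Localization.* Use Lemma 6 with $p=2$ for $Q_J$ and $p=1$ for $J\delta_J$, so that $p>\gamma$. Fix a large $t_0$ and let $K>0$.

- The range $[0,t_0]$ contributes $O(J^{-p})=o(h^{2p}P_J)$.
- On $[t_0,t_J]$, the function $\phi(t)\{Jt^2q(t)\}^{-p}$ has logarithmic derivative at least $ct$, by (S.12). Hence $[t_0,t_J-Kh]$ contributes at most $Ce^{-cK}h^{2p}P_J$.
- The range $[t_J+Kh,\infty)$ obeys the same bound, because $v\le Ch^2$.

It therefore suffices to consider $\theta=t_J+hx$ with $x$ fixed. There $v/h^2$ and $J\bar g/h^2$ are bounded.

*The limiting posterior.* By (S.13), the number $N$ of wrong answers converges in law to $\operatorname{Poisson}(e^{-x})$. The discriminations of those items converge to $a_*$. Consider the three contributions to $V(t_J+hy)-V(t_J)$.

- The prior contributes $\gamma y+o(1)$.
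- Each wrong answer contributes $y+o_P(1)$, because $a_*^2ht_J\to1$.
- The right answers contribute $e^{-y}-1+o_P(1)$. Indeed, $\sum_j\Phi(-a_j(t_J+hy)-b_j)$ has independent, uniformly small terms, and its mean tends to $e^{-y}$. Removing $N$ terms does not change its limit.

By the convexity argument, the posterior density of $y$ converges to one proportional to $\exp\{-(N+\gamma)y-e^{-y}\}$. Under this density, $Y=e^{-y}$ has the $\operatorname{Gamma}(N+\gamma,1)$ law. Thus $v/h^2\to\psi_1(N+\gamma)$ in distribution.

*The gain from a fresh item.* For an item $(a',b')$, put
$$\chi(y)=\frac{\Phi(-a'(t_J+hy)-b')}{\Phi(-a't_J-b')}.$$
Uniformly over the support of $G$, we have $\chi(y)\to e^{-\gamma a'^2y}$. Log-concavity of $\Phi$ gives $\chi(y)\le1+e^{-Cy}$. The convexity argument permits such integrands, since the limiting potential has slope $-\infty$ at $-\infty$. Using (S.6) and $Jq(t_J)=1$, we obtain, in distribution,
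$$\frac{J\bar g}{h^2}=(1+o_P(1))\int\frac{\operatorname{Cov}(y,\chi\mid R)^2}{E[\chi\mid R]}\,dG_{t_J}\longrightarrow\frac{\operatorname{Cov}(\log Y,Y\mid N)^2}{E[Y\mid N]}=\frac1{N+\gamma}.$$

*Integration.* Integrate these limits over $|x|\le K$ using (S.13), and let $K\to\infty$. The value $N=k$ receives weight
$$\int_{\mathbb R}e^{-\gamma x}\,\frac{e^{-kx}\exp(-e^{-x})}{k!}\,dx=\frac{\Gamma(k+\gamma)}{k!}.$$
This proves the formula for $Q_J$. The formula for $\delta_J$ follows from the binomial series:
$$\sum_{k\ge0}\frac{\Gamma(k+\gamma)}{k!\,(k+\gamma)}=\Gamma(\gamma)\int_0^1z^{\gamma-1}(1-z)^{-\gamma}\,dz=\frac{\pi\Gamma(\gamma)}{\sin\pi\gamma}.\qquad∎$$

### D.5 Completion of the Proof

Since $v\le C/\Lambda$, Lemma 3 gives $M_J-L_J\sim sQ_J$.

Suppose first that $\gamma\ne1$. Sections D.3 and D.4 show that $Q_J/\delta_J=o(J)$, and that $\delta_{J'}\sim\delta_J$ whenever $J'\sim J$. Hence $M_J-M_{J+D}\sim D\delta_J$ for $0<D=o(J)$, and
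$$D_J(G)\sim sQ_J/\delta_J.$$
For $\gamma>2$, (S.15) gives part 1. For $1<\gamma\le2$, we have $Q_J=J^{-\gamma+o(1)}$ and $\delta_J$ of order $J^{-2}$, which gives part 2. For $\gamma<1$, Lemma 7 and $h^2=\gamma/(2\log J)$ give part 3.

Finally, let $\gamma=1$. Then $Q_J=J^{-1+o(1)}$ and $\sup_{J'\ge J}\delta_{J'}=J^{-2+o(1)}$, so $D_J(G)\ge J^{1-o(1)}$. Conversely, $L_J\ge M_J/(1+s)\ge c/J$ and $M_{J'}=J'^{-1+o(1)}$, so $D_J(G)\le J^{1+o(1)}$. This completes part 2. ∎
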